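# Normalization-free scoring rules on spheres for densities with zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** The orthogonally invariant scoring rules of Takasu, Yano and Komaki (2018) avoid normalizing constants and are strictly proper for positive densities on a sphere. We determine exactly which of them remain proper for $C^2$ densities that may vanish and are tame near their zeros. This class includes all positive $C^2$ densities and all real-analytic densities. In dimension at least two, the generator must grow faster than $t$ and more slowly than every $t^{1+\varepsilon}$, and must satisfy a curvature condition. The Hyvärinen rule fails. An explicit rule whose generator grows like $t\log t$ succeeds, and it is strictly proper on every tame model on which some homogeneous local rule is. Without tameness, no homogeneous local rule is strictly proper, even on the smooth densities with at most one zero.

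*Keywords:* Directional statistics; Normalizing constant; Score matching; Zero set

## 1. Introduction

Let $\mathcal P$ be a model of densities with respect to the uniform probability measure $\mu$ on the unit sphere $\mathbb S^p\subset\mathbb R^{p+1}$, $p\ge1$. Its members are often known only up to a constant factor, and they may have zeros. Examples are squared polynomials and densities supported on a cap whose position is a parameter.

A scoring rule assigns a loss $S(z,g)\in\mathbb R\cup\{\infty\}$ to a quoted density $g$ and an outcome $z$. Write $S(f,g)=\int S(z,g)f(z)\,d\mu(z)$, with $0\cdot\infty=0$. The rule is *proper* on $\mathcal P$ if, for all $f,g\in\mathcal P$, this integral exists in $[-\infty,\infty]$ and $S(f,f)\le S(f,g)$. It is *strictly proper* if equality forces $g=f$.

Hyvärinen (2005) found a strictly proper rule that needs no normalizing constant, and Mardia et al. (2016) adapted it to compact manifolds. Parry et al. (2012) and Ehm and Gneiting (2012) described such rules on the line, and Ehm (2011) gave a multivariate construction. Theorem 1 of Takasu et al. (2018) provides a class on spheres that is strictly proper, two-local and homogeneous, and also orthogonally invariant when the generator is radial. It assumes strictly positive $C^2$ densities.

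In this paper, we remove positivity from that theorem for radial generators. We ask instead that each $C^2$ density be tame near its zeros, which is no restriction on a positive density. Theorem 1 gives a necessary and sufficient condition for propriety on this larger class, in every dimension, and identifies the submodels on which propriety is strict. Theorem 2 shows that tameness cannot be dropped, whatever homogeneous local rule is used. We give no criterion for non-radial generators.

The closest earlier methods treat boundaries by weighting the Fisher divergence (Hyvärinen, 2007; Liu et al., 2022; Williams and Liu, 2022; Scealy and Wood, 2023; Shetty et al., 2026). Their weights are adapted to a domain given in advance. Here one rule serves for all tame densities, and the zeros may be unknown, singular and dependent on the parameter. The obstruction caused by a disconnected positivity set is known; see Ehm and Gneiting (2012, Remark 3.9), who credit Huber. The formula for the rules and their Bregman form for positive densities come from the works above. Our use of o-minimality is related to that of Shi and Zhang (2022), who study Sobolev regularity of logarithms of analytic functions.

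## 2. Preparation

We first fix the notions of locality and tameness. Gradient, divergence and Hessian on the sphere are intrinsic, and $a^-=\max(-a,0)$.

**Definition 1 (Locality).** A rule is *homogeneous local* if $S(z,g)=S(z,h)$ whenever $g(z)>0$ and $h/g$ is a positive constant near $z$.

This covers homogeneous rules that use derivatives of any order. *Two-local* rules use only derivatives up to order two.

A set or function is called *definable* if it is definable in the structure $\mathbb R_{\rm an}^{\mathbb R}$. This is the real field expanded by the real powers and by the restrictions of analytic functions to compact cubes.

**Definition 2 (Tameness).** A $C^2$ density is *tame* if each of its zeros lies in an open cap on which the density is definable. The class of tame densities is denoted by $\mathcal T$.

The class $\mathcal T$ contains all positive $C^2$ densities and all real-analytic densities. It also contains the densities proportional to $\prod_i|z^i|^{a_i}$ with $a_i\ge2$, or to $\max(\xi\cdot z-c,0)^a$ with $a>2$.

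**Definition 3 (Separation).** A model is *separated* if it has no two distinct members $f,g$ such that $g/f$ is positive and locally constant on $\{f>0\}$.

Every real-analytic model is separated, by the identity theorem. So is every model of continuous densities with connected positivity sets. Indeed, if $g=cf$ on $\{f>0\}$ with $c>0$, then this set is open and closed in $\{g>0\}$, so $g=f$.

Next we recall three properties of $\mathbb R_{\rm an}^{\mathbb R}$ (Miller, 1994; van den Dries and Miller, 1996, Sections 4 and 5). Here $x$ is real and $y$ is a vector.

- **(O1)** Definability is preserved by Boolean operations, projections, composition, limits, suprema and differentiation. Finitely many definable sets admit a common finite decomposition into $C^1$ cells. In particular, a definable set of positive measure has interior.
- **(O2)** If $w(x,y)$ is definable, there is $N$ such that, for every $y$, the domain of $w(\cdot,y)$ splits into at most $N$ points and open intervals, on each of which $w(\cdot,y)$ is $C^1$ and monotone.
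- **(O3)** If $w(x,y)$ is definable for small $x>0$, there is a finite set $E\subset\mathbb R$ with the following property. For every $y$, either $w(x,y)=0$ for all small $x$, or $w(x,y)\sim cx^q$ as $x\downarrow0$ for some $c\ne0$ and $q\in E$.

When $q\ne0$, applying (O3) to $\partial_xw$ and integrating gives $\partial_xw\sim cqx^{q-1}$. By (O2) and a change of variables, every integrable $b\ge0$ satisfies

$$\int b(w)\,|\partial_xw|\,dx\le N\int_{\mathbb R}b\qquad\text{for all }y.\tag{1}$$

We also need the following standard consequence.

**Lemma 1.** *If $K:A\to[0,\infty)$ is definable and $A\subset\mathbb R^k$ is bounded, then $K^\gamma$ is integrable for all small $\gamma>0$.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial. Let $\lambda(x,y)$ be the length of $\{s:(s,y)\in A,\ K(s,y)>1/x\}$. This function is definable and bounded, and it tends to $0$ as $x\downarrow0$. By (O3), there is $q>0$ such that $K_1(y)=\sup_{0<x\le1}x^{-q}\lambda(x,y)$ is finite for every $y$. By induction, $K_1^\beta$ is integrable for some $\beta\in(0,1]$. Since $\lambda\le C(K_1x^q)^\beta$, the set $\{K>1/x\}$ has volume $O(x^{q\beta})$. ∎

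## 3. Scoring rules for densities with zeros

We work under the following assumptions.

**Assumption 1.** The model $\mathcal P$ is contained in $\mathcal T$.

**Assumption 2.** The generator $\rho:\mathbb R\to\mathbb R$ is even, strictly convex and $C^2$, with $\rho(0)=0$.

Put $\psi(t)=t\rho'(t)-\rho(t)\ge0$, and let $F(u)$ be the gradient of $u\mapsto\rho(|u|)$ on $\mathbb R^{p+1}$. With $U_g=\nabla\log g$, define

$$S_\rho(z,g)=\begin{cases}\psi(|U_g|)+\operatorname{div}F(U_g),&g(z)>0,\\ \infty,&g(z)=0.\end{cases}\tag{2}$$

On positive densities this is the rule of Takasu et al. (2018) with $\Phi(z,u)=-\rho(|u|)$. Every radial generator of that paper has this form up to an additive constant. By construction, $S_\rho$ is two-local, homogeneous and orthogonally invariant.

For $t>0$ and $\eta>0$, set

$$k_\eta(t)=2(1-t^{-\eta})\frac{\psi(t)}{t^2}-\rho''(t),\qquad k_\infty(t)=\frac{2\psi(t)}{t^2}-\rho''(t).$$

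Our criterion consists of three conditions.

- **(C1)** $\rho(t)/t\to\infty$ as $t\to\infty$.
- **(C2)** $\int_1^\infty k_\eta^-\,dt<\infty$ for every $\eta>0$.
- **(C3)** If $p\ge2$, then $\rho'(t)=O(t^\varepsilon)$ for every $\varepsilon>0$.

Condition (C2) holds whenever $\limsup_{t\to\infty}t^2\rho''/\psi<2$. For example, all three conditions hold for

$$\rho_*(t)=t\operatorname{arsinh}t-\sqrt{1+t^2}+1,\tag{3}$$

since $\rho_*'=\operatorname{arsinh}t$, $\rho_*''=(1+t^2)^{-1/2}$ and $\psi=\sqrt{1+t^2}-1$. This function is the hyperbolic entropy used in optimization by Ghai et al. (2020).

On $\{f>0\}$, define

$$D_{f,g}=\rho(|U_f|)-\rho(|U_g|)-F(U_g)\cdot(U_f-U_g)\ge0,$$

with $D_{f,g}=\infty$ where $g=0$. Our main result is the following.

**Theorem 1.** *Let $\rho$ satisfy Assumption 2.*

*(i) The rule $S_\rho$ is proper on $\mathcal T$ if and only if (C1)–(C3) hold. For $p\ge2$, these conditions are necessary already for propriety on the polynomial densities.*

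*(ii) Assume (C1)–(C3). For every $C^2$ density $f$ and every $g\in\mathcal T$,*

$$S_\rho(f,g)=-\int_{\{f>0\}}f\rho(|U_f|)\,d\mu+\int_{\{f>0\}}fD_{f,g}\,d\mu.\tag{4}$$

*The first integral is finite. The second lies in $[0,\infty]$, and vanishes exactly when $g/f$ is positive and locally constant on $\{f>0\}$.*

*(iii) Assume (C1)–(C3) and Assumption 1. If $\mathcal P$ is separated, then $S_\rho$ is strictly proper on $\mathcal P$. If $\mathcal P$ is not separated, then no homogeneous local rule is strictly proper on $\mathcal P$.*

The second result concerns a separated model whose members are not all tame.

**Theorem 2.** *Fix $z_0\in\mathbb S^p$. No homogeneous local rule is strictly proper on the model of all $C^\infty$ densities that are positive outside $z_0$.*

### 3.1. Consequences of the conditions

**Lemma 2.** *(a) If $\int_1^\infty k_\infty^-\,dt<\infty$, then for $t\ge1$ we have $\rho(t)\le Ct^2$, $\rho'(t)\le Ct$ and $\rho'(2t)\le C\rho'(t)$. This applies in particular under (C2).*

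*(b) Under (C1) and (C2), $\int_1^\infty k_\eta\,dt=\infty$ for every $\eta>0$.*

*Proof.* Put $Q=2\rho/t-\rho'$. Then

$$Q'=k_\infty,\qquad(\rho/t^2)'=-Q/t^2,\qquad(\rho/t)'=\psi/t^2.$$

(a) The hypothesis gives $Q\ge-C_0$ on $[1,\infty)$ for some $C_0>0$. Hence $\rho'\le2\rho/t+C_0$, and $(\rho+C_0t)/t^2$ is nonincreasing. This gives the first two bounds. It also gives $\rho'(2t)\le4\rho(t)/t+5C_0\le4\rho'(t)+5C_0$, and $\rho'(t)\ge\rho'(1)>0$. Under (C2) the hypothesis holds because $k_\infty\ge k_\eta$.

(b) Suppose that the integral is finite. Since $k_\eta$ increases with $\eta$ on $[1,\infty)$, we may take $\eta\le1$. By (C2), the nonnegative function

$$k_\eta-k_{\eta/2}=2(t^{-\eta/2}-t^{-\eta})\psi/t^2$$

is integrable. Hence so are $t^{-2-\eta}\psi$, $t^{-3}\psi$ and $k_\infty$, and $Q$ is bounded. By dominated convergence,

$$\rho(T)/T^2=T^{-1}\Big(\rho(1)+\int_1^T\psi/t^2\,dt\Big)\to0.$$

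Therefore $\rho(T)/T^2=\int_T^\infty Q/t^2\,dt=O(1/T)$, which contradicts (C1). ∎

### 3.2. Decomposition along circles

In this subsection and the next, we assume (C1)–(C3) and fix $g\in\mathcal T$. Let $Z=\{g=0\}$, and let $W\supset Z$ be a finite union of open caps on which $g$ is definable. On $\{g>0\}$ write

$$\ell=\log g,\qquad U=U_g,\qquad t=|U|,\qquad n=U/t,$$

with $n=0$ where $t=0$.

Let $X$ range over the rotation fields $z^ie_j-z^je_i$, $i<j$. They are divergence free, and $\sum_XXX^\top$ is the projection onto the tangent space. For $(i,j)=(1,2)$ use the coordinates

$$z=(r\cos\omega,\ r\sin\omega,\ y),\qquad r=\sqrt{1-|y|^2},$$

where $y$ lies in the open unit ball of $\mathbb R^{p-1}$. The other pairs are treated alike. Then $X=\partial_\omega z$, and $d\mu$ is a constant multiple of $d\omega\,dy$. For $p=1$ there is a single circle.

On functions of $z$, a prime denotes $\partial_\omega$. With $\alpha=X\cdot n$, we have on $\{g>0\}$

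$$S_\rho(\cdot,g)=\sum_XS_X,\qquad S_X=\psi(t)\alpha^2+\{X\cdot F(U)\}'.\tag{5}$$

On each circle, $\{g>0\}$ is the whole circle or a finite union of open arcs. At an endpoint of an arc, we orient $\omega$ into the arc and let $x>0$ be its increment from the endpoint. Reversing the orientation does not change $S_X$.

**Lemma 3.** *There is $\eta\in(0,1]$ such that, for almost every $y$ and at every endpoint,*

$$xU=v+O(x^\eta),\qquad(xU)'=O(x^{\eta-1}),\tag{6}$$

*where the vector $v$ satisfies $m:=X\cdot v\ge2$ at the endpoint. The constants may depend on $y$.*

*Proof.* Take a $C^1$ cell decomposition in the variables $(y,\omega)$ that is compatible with $Z$ and $W$. Only the open cells of the $y$-space matter. Over such a cell, the endpoints lie on finitely many $C^1$ graphs $\omega=\omega_j(y)$, each with an adjacent band in $W\setminus Z$.

Let $G(x,y)$ be the value of $g$ at $(\omega_j(y)+x,y)$ in this band. It is positive, definable and $C^1$. By (O3), $G\sim cx^m$ and $x\,\partial_x\log G\to m$. Here $m\ge2$, because $g$ is $C^2$ and has a minimum at the endpoint.

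We claim that $x\,\partial_{y_i}\log G\to0$ for almost every $y$. The limit exists in $[-\infty,\infty]$ by (O2). If the claim fails, then by (O1) the limit is positive, say, throughout a closed ball. Baire's theorem gives a smaller ball and $\delta>0$ such that $x\,\partial_{y_i}\log G\ge\delta$ on that ball for all $0<x<\delta$. Integration in $y_i$ gives two points $y_1,y_2$ with

$$\log G(x,y_2)-\log G(x,y_1)\ge c/x,\qquad c>0.$$

This is impossible, since both terms are $O(\log(1/x))$ by (O3). The claim follows.

Now

$$U=(\partial_x\log G)\nabla(\omega-\omega_j)+\sum_i(\partial_{y_i}\log G)\nabla y_i .$$

Thus $xU\to v=m\nabla(\omega-\omega_j)$ for almost every $y$, and $X\cdot v=m$. Apply (O3) to the components of $xU-v$. Only finitely many exponents occur, and they are positive. This gives (6) with a common $\eta$. ∎

We call a circle *good* if (6) holds at all its endpoints.

**Lemma 4.** *Near an endpoint on a good circle, $S_X^-$ is integrable with respect to $\omega$, while $\int S_X\,d\omega=\int\psi(t)\,d\omega=\infty$.*

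*Proof.* By (6),

$$t=\frac{|v|}{x}\{1+O(x^\eta)\},\qquad t'=-\frac{|v|}{x^2}\{1+O(x^\eta)\},\qquad\alpha=\frac m{|v|}+O(x^\eta),\qquad\alpha'=O(x^{\eta-1}).$$

For small $x$, it follows that

$$\alpha/|t'|=mt^{-2}\{1+O(t^{-\eta})\}\ge2t^{-2}(1-t^{-\eta/2}).$$

Since $X\cdot F(U)=\alpha\rho'(t)$, we obtain

$$S_X\ge\alpha|t'|\,k_{\eta/2}(t)+\alpha'\rho'(t).$$

The last term vanishes for $p=1$, where $\alpha=1$. For $p\ge2$ it is integrable by (C3). The factor $\alpha$ stays between two positive constants. Changing variables to $t$ and using (C2) and Lemma 2(b) gives both assertions on $S_X$. Finally, $\int\psi(t)\,d\omega$ is comparable to $\int^\infty\psi/t^2\,dt$, which diverges by (C1). ∎

For $p\ge2$, the bounds of Lemma 4 degenerate as the circle approaches a singular point of $Z$. The next lemma controls this.

**Lemma 5.** *The functions $S_X^-$, and $t^s$ for $0<s<1$, are $\mu$-integrable on $\{g>0\}$.*

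*Proof.* All these functions are bounded outside $W$, so we integrate over $W\setminus Z$.

We begin with $t^s$. Lemma 1, applied to $1/g$, shows that $|\ell|$ has all moments. Apply (1) to $w=g$ with $b(w)=w^{-1}(1+|\log w|)^{-2}$ for $w>0$. This shows that $|\ell'|(1+|\ell|)^{-2}$ is integrable. Moreover,

$$|\ell'|^s\le|\ell'|(1+|\ell|)^{-2}+(1+|\ell|)^{2s/(1-s)}.$$

Since $t\le\sum_X|X\cdot U|$ and $X\cdot U=\ell'$, the function $t^s$ is integrable.

For $p=1$, the assertion on $S_X^-$ follows from Lemma 4. Let $p\ge2$, and put

$$\tau=1+t,\qquad\kappa=k_\infty^-,\qquad e=\min_{0\le\lambda\le1/2}|U'+\lambda(X\cdot U)U|.$$

The function $\kappa$ is bounded near $0$ and integrable on $(0,\infty)$. For $t>0$, the Jacobian matrix of $F$ at $U$ is $A+\kappa(t)nn^\top$, where

$$A=\{\rho''(t)-\kappa(t)\}nn^\top+\frac{\rho'(t)}t(I-nn^\top).$$

We have $0\le\rho''-\kappa\le2\psi/t^2\le2\rho'/t$. Hence $\|A\|\le C_\varepsilon\tau^{\varepsilon-1}$ for every $\varepsilon>0$, by (C3). With the minimizing $\lambda$,

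$$X\cdot AU'\ge-\|A\|e-\lambda t^2\alpha^2(\rho''-\kappa)\ge-\|A\|e-\psi(t)\alpha^2.$$

Insert this in (5), and use $n\cdot U'=t'$ and $|X'|\le1$. This gives

$$S_X^-\le C_\varepsilon\tau^\varepsilon+\kappa(t)|t'|+C_\varepsilon\tau^{\varepsilon-1}e.\tag{7}$$

Where $t=0$, the same bound holds without the middle term. The first term is integrable for $\varepsilon<1$, and the second is integrable by (1).

For the third term, let $K(y)$ be the supremum of $e/\tau^{2-\eta}$ over the part of the circle in $W\setminus Z$, with $K(y)=0$ if this part is empty. By (6),

$$U'+(X\cdot U)U/m=O(x^{\eta-2})$$

at each endpoint of a good circle. So $K$ is finite almost everywhere, and it is definable where finite.

Choose $q>1$ with $q(1-\eta/2)<1$, and let $q^*$ be its conjugate exponent. By Lemma 1, choose $\beta\in(0,1)$ such that $K^{\beta q^*}$ is integrable. Take $\varepsilon=\beta\eta/4$. Since $e\le|U'|$ and $e\le K\tau^{2-\eta}$,

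$$\tau^{\varepsilon-1}e\le K^\beta\big(|U'|\tau^{-1-\varepsilon}\big)^{1-\beta}\big(\tau^{1-\eta/2}\big)^\beta\le K^\beta|U'|\tau^{-1-\varepsilon}+K^\beta\tau^{1-\eta/2}.$$

Applying (1) to each component $U^i$ gives, uniformly in $y$,

$$\int|U'|\tau^{-1-\varepsilon}d\omega\le\sum_i\int|(U^i)'|(1+|U^i|)^{-1-\varepsilon}d\omega\le C.$$

Thus $K^\beta|U'|\tau^{-1-\varepsilon}$ is integrable. The function $K^\beta\tau^{1-\eta/2}$ is integrable by Hölder's inequality and the first part of the proof. So the right side of (7) is integrable. ∎

### 3.3. Proof of Theorem 1: sufficiency, (ii) and (iii)

Let $f$ be a $C^2$ density. Taylor's formula along geodesics and $f\ge0$ give Glaeser's inequality $|\nabla f|^2\le Cf$. By Lemma 2(a), $f\rho(|U_f|)$ is therefore bounded. By Lemma 5, $S_\rho(f,g)$ exists in $(-\infty,\infty]$.

If $\mu(f>0,\,g=0)>0$, both sides of (4) are infinite. Otherwise we may restrict all integrals to $\{g>0\}$, and there are two cases.

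*Case 1: for some $X$, the good circles having an endpoint where $f>0$ form a set of positive measure.* By Lemmas 4 and 5 and Fubini's theorem, $S_\rho(f,g)=\infty$.

Near such an endpoint, $|U_f|\le C$. Convexity gives $\psi(t)\ge2C\rho'(t)-\rho(2C)$, so

$$D_{f,g}\ge\psi(t)-C\rho'(t)\ge\{\psi(t)-\rho(2C)\}/2.$$

By Lemma 4, the right side of (4) is infinite too.

*Case 2: for every $X$, the density $f$ vanishes at all endpoints of almost every circle.* At such an endpoint on a good circle, $f=O(x^2)$ and $f'=O(x)$. By (6) and Lemma 2(a), $|F(U)|=O(1/x)$ and $\psi(t)=O(x^{-2})$. Integrate by parts on compact subarcs and pass to the limit. The boundary terms tend to zero, and

$$\int fS_X\,d\omega=\int\{f\psi(t)\alpha^2-f'\,X\cdot F(U)\}\,d\omega.$$

The function $f'\,X\cdot F(U)$ is $\mu$-integrable. Indeed, it is bounded for $p=1$, and it is $O(1+t^{1/2})$ for $p\ge2$. Integrating over $y$ and summing over $X$ gives

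$$S_\rho(f,g)=\int_{\{g>0\}}\{f\psi(t)-\nabla f\cdot F(U)\}\,d\mu.$$

The integrand vanishes where $f=0$, and elsewhere it equals $fD_{f,g}-f\rho(|U_f|)$. This proves (4).

Suppose that the last integral in (4) vanishes. Strict convexity and continuity give $U_f=U_g$ on $\{f>0,\,g>0\}$. Hence $\nabla(g/f)=0$ there. The same holds where $f>0=g$, since these points are minima of $g/f$. So $g/f$ is constant on each component of $\{f>0\}$. The constants are positive because $\mu(f>0,\,g=0)=0$. The converse is immediate, and (ii) is proved.

For $f\in\mathcal T$, taking $g=f$ shows that the first term in (4) is $S_\rho(f,f)$. This gives propriety on $\mathcal T$ and strict propriety on separated models. If $f\ne g$ violate separation, every homogeneous local rule has $S(z,f)=S(z,g)$ on $\{f>0\}$, so it is not strictly proper. This proves (iii). ∎

### 3.4. Proof of Theorem 1: necessity

Assume that $S_\rho$ is proper on $\mathcal T$ if $p=1$, or on the polynomial densities if $p\ge2$. Since $S_\rho(1,1)=0$, every density $g$ in the relevant class satisfies

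$$\int S_\rho(z,g)^-\,d\mu<\infty,\qquad S_\rho(1,g)\ge0.\tag{8}$$

We omit normalizing constants from the test densities.

*Step 1: condition (C1).* If (C1) fails, then $\rho'$ has a finite limit $L>0$, and $\int_0^\infty\psi/t^2\,dt=L$. Write $z^1=\cos\varphi$. Under $\mu$, the angle $\varphi\in[0,\pi]$ has density $w(\varphi)\propto\sin^{p-1}\varphi$. Take $g=\cos^2(k\varphi)$, which is a polynomial in $z^1$. Then $\partial_\varphi\log g=-2k\tan k\varphi$.

Integrate $\operatorname{div}F(U_g)$ between consecutive zeros $\varphi_j=(2j-1)\pi/(2k)$, and between the poles and the nearest zeros. As $k\to\infty$, the total is

$$-2L\sum_{j=1}^kw(\varphi_j)\sim-2Lk/\pi.$$

On the other hand, dominated convergence gives

$$\int\psi(|U_g|)\,d\mu\le C\int_0^\pi\psi(2k|\tan k\varphi|)\,d\varphi=4Ck\int_0^\infty\frac{\psi(t)}{4k^2+t^2}\,dt=o(k).$$

So $S_\rho(1,g)\to-\infty$, contradicting (8).

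*Step 2: condition (C2) for $p=1$.* Given $\eta>0$, take $0<\gamma<\min(\eta,1)$. Choose a tame $g$ that equals $x^2\exp(-|x|^\gamma)$ near the angle $x=0$ and is positive elsewhere. For small $x>0$, we have $t=2/x-\gamma x^{\gamma-1}$ and

$$-t'-t^2/2\sim\gamma(1+\gamma)x^{\gamma-2}.$$

Hence $1/|t'|\le2t^{-2}(1-t^{-\eta})$ for small $x$. It follows that $S_\rho=\psi(t)-\rho''(t)|t'|\le|t'|k_\eta(t)$. Changing variables to $t$ in (8) gives (C2).

*Step 3: a preliminary bound for $p\ge2$.* Take $g=(z^1)^2$ and write $z^1=\sin x$. For $0<x<\pi/4$, we have $t=2\cot x$ and $|dt/dx|=(4+t^2)/2$. Therefore

$$S_\rho=\psi(t)-\rho''(t)\Big|\frac{dt}{dx}\Big|-(p-1)\rho'(t)\tan x\le\Big|\frac{dt}{dx}\Big|\,k_\infty(t).$$

By (8), $k_\infty^-$ is integrable at infinity. Lemma 2(a) now gives $\rho'(2t)\le C\rho'(t)$ for $t\ge1$.

*Step 4: conditions (C3) and (C2) for $p\ge2$.* Fix an integer $N\ge2$, and write $a=z^1$ and $b=z^2$. Take $g=h^2$ with $h=a^{2N}-b^2$. Consider the region

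$$\Omega=\{z\in\mathbb S^p:\delta<a<2\delta,\ |b|<\sigma\delta^N\},\qquad T=\sigma\delta^{-N},$$

where $0<\sigma\le1/2$ and $\delta$ is small depending on $\sigma$. The constants $c,C>0$ below do not depend on $\sigma$ or $\delta$.

On $\overline\Omega$ we have $\frac34a^{2N}\le h\le4^N\delta^{2N}$ and

$$U_g=-4b\nabla b/h+O(1/\delta).$$

Thus $|U_g|\le6T$ on $\overline\Omega$. On the faces $|b|=\sigma\delta^N$, the leading term points along the inward normal and has length at least $4^{1-N}T|\nabla b|$. So the outward normal $\nu$ there satisfies

$$F(U_g)\cdot\nu\le-\tfrac12\rho'(4^{-N}T).$$

These faces have area at least $c\delta$. The other faces have area at most $C\delta^N$, and $\Omega$ has volume at most $C\sigma\delta^{N+1}$. The divergence theorem and $\psi(t)\le t\rho'(t)$ give

$$\int_\Omega S_\rho\,d\mu\le-c\delta\rho'(4^{-N}T)+C\delta(\sigma^2+\delta^{N-1})\rho'(6T).$$

By Step 3, $\rho'(6T)\le C\rho'(4^{-N}T)$. Fix $\sigma$ sufficiently small. Then the right side is at most $-c\delta\rho'(T)$ for all small $\delta$. By (8), $\delta\rho'(\sigma\delta^{-N})$ is bounded, that is, $\rho'(t)=O(t^{1/N})$. Since $N$ is arbitrary, (C3) holds.

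Finally, (C3) makes $k_\infty-k_\eta=2t^{-2-\eta}\psi$ integrable on $[1,\infty)$. Together with Step 3, this gives (C2). ∎

### 3.5. Proof of Theorem 2

Suppose that $S$ is such a rule, and extend it to unnormalized functions by homogeneity. For every $g$ in the model and every positive $f\ne g$, we have $S(f,g)>S(f,f)\ge-\infty$. Hence

$$\int S(z,g)^-\,d\mu<\infty.\tag{9}$$

If $g$ is positive, then also $S(g,g)<S(g,f)$, so $S(\cdot,g)$ is integrable. After subtracting the integrable function $S(\cdot,1)$, we may assume that $S(z,g)=0$ wherever $g$ is locally a positive constant, apart from a fixed null set.

For positive smooth $g$, put

$$J(g)=-\int gS(\cdot,g)\,d\mu=\max_h\Big\{-\int gS(\cdot,h)\,d\mu\Big\},$$

where $h$ ranges over the positive smooth functions. Then $J$ is convex, homogeneous of degree one, and lower semicontinuous under uniform convergence. Also $J(1)=0$, and strict propriety gives $J(g)>0$ for nonconstant $g$.

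We claim that, for every open cap $B$,

$$M:=\sup_h\int_BS(\cdot,h)^-\,d\mu=\infty.$$

Suppose that $M<\infty$. Take a nonconstant smooth $w:\mathbb S^p\to[0,1]$ supported in $B$. Take also a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. For $0\le i<N$, set

$$\chi_i=\chi(Nw-i),\qquad A_i=\{i<Nw<i+1\}.$$

The sets $A_i$ are disjoint open subsets of $B$, and $\chi_i$ is constant near every point outside $A_i$. The function $h=\prod_i(1+\chi_i)$ equals $2^i(1+\chi_i)$ on $A_i$. Therefore

$$\sum_iJ(1+\chi_i)\le2\sum_i\int_{A_i}S(\cdot,h)^-\,d\mu\le2M.$$

Now $g_N=1+N^{-1}\sum_i\chi_i$ converges uniformly to $1+w$. On $A_i$ it equals $(1+i/N)\{1+\chi_i/(N+i)\}$. Locality, homogeneity and convexity give

$$J(g_N)=\sum_i\Big(1+\frac iN\Big)J\Big(1+\frac{\chi_i}{N+i}\Big)\le\frac1N\sum_iJ(1+\chi_i)\le\frac{2M}N.$$

Hence $J(1+w)\le0$, a contradiction. The claim is proved.

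Choose a locally finite smooth partition of unity $(\phi_k)_{k\ge1}$ on $\mathbb S^p\setminus\{z_0\}$, with compact supports, such that $\phi_k=1$ on some open cap $B_k$. By the claim, there are positive smooth $h_k$ with $\int_{B_k}S(\cdot,h_k)^-\,d\mu\ge1$. The function

$$g=\sum_k2^{-k}\frac{\phi_kh_k}{\|\phi_kh_k\|_{C^k}}$$

is smooth on $\mathbb S^p$, positive outside $z_0$, and proportional to $h_k$ on $B_k$. The caps $B_k$ are disjoint, so $g$ violates (9). ∎

## 4. Examples and comparison with the Hyvärinen scoring rule

The Hyvärinen rule corresponds to $\rho(t)=t^2/2$ and equals $2\Delta\sqrt g/\sqrt g$. Let $g$ be proportional to the square of a spherical harmonic of degree $k$. Then the score equals $-2k(k+p-1)$ almost everywhere. For large $k$, quoting $g$ beats quoting the true density, whichever tame density that is.

More generally, take $\rho(t)=(1+t^2)^{q/2}-1$ with $q\ge1$. By Theorem 1, this rule is proper on $\mathcal T$ exactly when $p=1$ and $1<q<2$. Generators of linear growth, such as the $\log\cosh$ generator of Ehm and Gneiting (2012), fail (C1) in every dimension.

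The generator (3) works in every dimension. With $\ell,t,n$ as in Section 3.2 and $H=\operatorname{Hess}\ell\,(n,n)$, its rule is

$$S_*(z,g)=\sqrt{1+t^2}-1+\frac{\operatorname{arsinh}t}{t}(\Delta\ell-H)+\frac{H}{\sqrt{1+t^2}},\tag{10}$$

read as $\Delta\ell$ where $t=0$. Propriety alone does not imply consistency of the minimum score estimator. We do obtain consistency for compact families of squares with regular zero sets.

**Corollary 1.** *Let $\Theta$ be a compact metric space and $f_\theta\propto h_\theta^2$. Assume that each $h_\theta$ is real-analytic, that $\nabla h_\theta\ne0$ on $\{h_\theta=0\}$, and that $\theta\mapsto h_\theta$ is continuous in $C^2$. For independent observations $Z_i$ from $f_{\theta_0}$, any measurable minimizer of $\sum_iS_*(Z_i,f_\theta)$ converges in probability to the set $\{\theta:f_\theta=f_{\theta_0}\}$.*

*Proof.* Compactness gives $1/|h_\theta|=O(t)$ uniformly near the zeros. Hence

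$$\operatorname{Hess}\ell=-\tfrac12UU^\top+2\operatorname{Hess}h_\theta/h_\theta=-\tfrac12UU^\top+O(t).$$

By (10), $S_*=t/2+O(\log t)$ uniformly there. So $S_*(z,f_\theta)$ is a continuous map from $\mathbb S^p\times\Theta$ to $(-\infty,\infty]$, and it is bounded below. By Theorem 1, its expectation has a finite minimum, attained exactly on the stated set. Wald's consistency theorem (van der Vaart, 1998, Theorem 5.14) completes the proof. ∎

For instance, let $f_\theta(z)=(p+1)(\theta\cdot z)^2$ with $\theta\in\mathbb S^p$. The Hyvärinen score equals $-2p$ almost everywhere for every $\theta$, so it carries no information about the parameter. The rule (10) estimates the axis $\pm\theta$ consistently.
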